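\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem*{examp}{Example}
\numberwithin{equation}{section}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sech}{sech}

\title{Local strong recovery in group synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stich's triangle estimator recovers every edge difference of a synchronization problem on the complete digraph, and it computes each answer from only $O(n)$ observations. We ask how much noise an estimator can tolerate if it reads $m$ observations per answer. Let the group have fixed order $q$, let the prior and the observation kernel be uniform, and let $\delta$ be the bias of an observation. For nonadaptive estimators with $\log n\ll m\ll n^2/\log n$, we prove that strong recovery is possible when $q\delta^4m\ge(2+\epsilon)\log n$ and impossible when $q(q-1)\delta^4m\le(2-\epsilon)\log n$. For the group of two elements this is a sharp threshold. We also prove that, for flip probabilities bounded away from $0$ and $1$, every adaptive estimator errs on each edge with probability at least $c\exp(-C\delta^4m)$. Hence the error exponent of the triangle estimator is optimal up to a constant factor for the number of observations it reads.
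\end{abstract}

\maketitle

\section{Introduction}
Suppose that each vertex $u$ of a directed graph carries an unknown element $X_u$ of a finite group $\fG$, and that each edge $(u,v)$ reports a noisy version $Y(u,v)$ of the difference $X_u^{-1}X_v$. The strong recovery problem asks for all the true differences at once, with probability tending to one as the graph grows. Stich \cite{Stich} solved it on the complete digraph, for uniform noise bounded away from a critical level, with the \emph{triangle estimator}. To label $(u,v)$, this estimator lets every other vertex $w$ vote for $Y(u,w)Y(w,v)$ and returns the winner.

For example, let $\fG=\{\pm1\}$ and flip each observation with probability $(1-\delta)/2$. A vote has bias $\delta^2$, so about $\delta^{-4}\log n$ votes per edge make all the elections come out right. The estimator therefore works down to $|\delta|$ of order $(\log n/n)^{1/4}$. Maximum likelihood works down to order $(\log n/n)^{1/2}$ \cite{ABBS,CSG}. However, the triangle estimator computes each answer from fewer than $2n$ of the $n^2$ observations, so it is a local computation algorithm in the sense of \cite{RTVX}. We study how far it can be improved without giving up this property.

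Most work on the query complexity of synchronization counts the queries needed to label the whole graph. Larsen, Mitzenmacher and Tsourakakis \cite{LMT} obtain the optimal nonadaptive count for cyclic groups, using a seed set labeled by the same two-step vote. See \cite{PZ} for clustering and \cite{MW} for the local approximation of eigenvectors. For a single edge and constant error probability, a nonadaptive lower bound of order $\delta^{-4}$ follows by comparison with erasures \cite{AB,PW}. Adaptivity is a real obstacle for that comparison. If observations were exact with probability $\delta^2$ and erased otherwise, then $O(|\delta|^{-3})$ adaptive queries would suffice for large $n$: find about $1/|\delta|$ unerased neighbors of each endpoint, and query all pairs between the two sets. For the related problem of estimating the maximum cut within $\epsilon n^2$, He \cite{He} proves a nonadaptive lower bound of order $\epsilon^{-4}$ and an adaptive one of order $\epsilon^{-3}$. These results do not give the dependence of the cost of one answer on the required confidence, which is what governs strong recovery.

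We prove one positive and two negative results, all for the uniform prior. The first two locate the strong recovery threshold of nonadaptive estimators that read $m$ observations per edge, for uniform noise and $\log n\ll m\ll n^2/\log n$. They determine its order for every finite group and its exact constant for the group of two elements. The third shows that adaptivity improves the error exponent of the triangle estimator by at most a constant factor, provided that the flip probability stays away from $0$ and $1$.

Section 1.1 fixes the model and Section 1.2 states the theorems. The positive result is proved in Section 2, and the negative results in Sections 3 and 4.

\subsection{Definitions/Problem Statement}
Fix a finite group $\fG$ of order $q\ge2$. The complete digraph $K_n$ has vertex set $V=\{1,\dots,n\}$ and edge set $V\times V$. Throughout, the labels $X_u$ are independent and uniform on $\fG$. Given $X$, the observations are independent, and $Y(u,v)$ has law $Q'(\cdot\mid X_u^{-1}X_v)$. In particular, $Y(u,v)$ and $Y(v,u)$ carry independent noise. Logarithms are natural.

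\begin{defn}
A \emph{$\delta$-copy} of $g\in\fG$ is a random element that equals $h$ with probability $1/q+\delta(\one\{h=g\}-1/q)$. The kernel is \emph{uniform with bias $\delta$} if each observation is a $\delta$-copy of the true difference.
\end{defn}

This is the uniform observation kernel of \cite{Stich} with flip probability $p$, where
\[
\delta=1-p/p_c,\qquad p_c=1-1/q.
\]
The bias may be negative. The product of independent $\delta$-copies of $g$ and $h$ is a $\delta^2$-copy of $gh$.

\begin{defn}
An \emph{$m$-probe estimator} $T$ first draws a random seed, independent of $(X,Y)$ and shared by all edges. For each edge $(u,v)$ it then runs a separate decision tree, which reads at most $m$ entries of $Y$ and returns $T(u,v)\in\fG$. The estimator is \emph{nonadaptive} if the entries read depend only on the edge and the seed.
\end{defn}

An estimator may know the kernel, may probe anywhere in the graph, and has unlimited running time. Observations on loops are independent of everything else, so we regard them as part of the seed.

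\begin{defn}
A sequence of estimators has the \emph{strong recovery property} if the probability that $T(u,v)=X_u^{-1}X_v$ on every edge tends to one.
\end{defn}

\subsection{Main Results}
We begin with an improvement of the triangle estimator.

\begin{thm}\label{T1}
Fix $\epsilon>0$. Consider $K_n$ with the uniform kernel of bias $\delta_n$. Suppose that $m_n/\log n\to\infty$, that $m_n=o(n^2/\log n)$, and that
\[
\frac q2\,\delta_n^4m_n\ge(1+\epsilon)\log n.
\]
Then some sequence of nonadaptive $m_n$-probe estimators has the strong recovery property.
\end{thm}

The corresponding lower bound holds on every connected subgraph, and so it also covers the dense graphs and expanders that \cite{Stich} asks about.

\begin{thm}\label{T2}
Fix $\epsilon\in(0,1)$. Let $G_n$ be a connected spanning subgraph of $K_n$ with the uniform kernel of bias $\delta_n$. Suppose that $m_n/\log n\to\infty$ and that
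\[
\frac{q(q-1)}2\,\delta_n^4m_n\le(1-\epsilon)\log n.
\]
Then no sequence of nonadaptive $m_n$-probe estimators has the strong recovery property.
\end{thm}

For $q=2$ the constants agree, and the threshold on $K_n$ is $(1-2p)^4m=\log n$ throughout the range of Theorem \ref{T1}. Our last result allows adaptive probes and general kernels.

\begin{thm}\label{T3}
There is an absolute constant $C$ with the following property. Let $\gamma>0$, and suppose that $Q'(y\mid g)\le e^\gamma Q'(y\mid g')$ for all $y,g,g'\in\fG$. On any subgraph of $K_n$, every $m$-probe estimator $T$ and every edge $(u,v)$ with $u\ne v$ satisfy
\[
\P\bigl(T(u,v)\ne X_u^{-1}X_v\bigr)\ge\tfrac18\exp(-2\gamma^2-C\gamma^4m).
\]
\end{thm}

For a uniform kernel we may take $\gamma=|\log((q-1)(1-p)/p)|$, which is $O(|\delta|)$ when $p$ is bounded away from $0$ and $1$. By Hoeffding's inequality, the triangle estimator with $j\le n-2$ voters uses $2j$ probes and errs on an edge with probability at most $(q-1)e^{-\delta^4j/2}$. Its exponent is thus optimal up to a constant factor. For such $p$, it also follows that adaptive strong recovery requires $\delta^4m\to\infty$, and that polynomially small failure probability requires $\delta^4m=\Omega(\log n)$.

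\begin{examp}
Let $q=2$ and $m=2(n-2)$, the budget of the triangle estimator. The last bound and a union bound over edges show that the triangle estimator succeeds when $\delta^4\ge(4+\epsilon)\log n/n$. By Theorems \ref{T1} and \ref{T2}, another nonadaptive estimator with this budget lowers the constant $4$ to $1/2$, and none lowers it further.
\end{examp}

\section{Local Synchronization on Complete Graphs}
The triangle estimator pays two probes for each vote. We instead label a few reference vertices, and pool the triangle votes for the edges from $u$ to all of them. A probe between a voter and a reference then supplies two votes for each endpoint of the target edge. The references need only be mostly correct, which makes them cheap to label. In this section and the next, we omit the index $n$, and implied constants may depend on $q$.

\begin{lemma}\label{L1}
Let $A$ be a set of $k$ vertices, where $\delta^2k\to\infty$. There is a function $\hat x\in\fG^A$ of the observations inside $A$ such that, with probability $1-o(1)$, some $\zeta\in\fG$ satisfies $\hat x_a=\zeta X_a$ for all but $o(k)$ vertices $a\in A$.
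\end{lemma}

\begin{proof}
For $x\in\fG^A$, let $N(x)$ count the ordered pairs $a\neq b$ with $Y(a,b)=x_a^{-1}x_b$, and let $N_0(x)$ count those with $x_aX_a^{-1}=x_bX_b^{-1}$. Then
\[
\E[N(x)\mid X]=k(k-1)(1-\delta)/q+\delta N_0(x).
\]
By Hoeffding's inequality and a union bound, all $N(x)$ are within $k^{3/2}\sqrt{\log q}$ of these means, except with probability at most $2q^{-k}$. Let $\hat x$ maximize $\delta N(x)$. Comparison with $x=X$ gives
\[
N_0(\hat x)\ge k(k-1)-O(k^{3/2}/|\delta|)=(1-o(1))k^2.
\]
Hence $\hat x_aX_a^{-1}$ takes one value on $(1-o(1))k$ vertices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Using the seed, replace each observation by a uniform element with a suitable probability. This lowers $|\delta|$, so we may assume $q\delta^4m/2=(1+\epsilon)\log n$. Then $\delta\to0$ and $\delta^2n/\log n\to\infty$. Let $\omega\to\infty$ so slowly that $\omega^2=o(\log n)$, $\omega\delta^2\to0$ and $\omega=o(\delta^2n/\log n)$. Put
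\[
k=\lceil\omega\delta^{-2}\rceil,\qquad \ell=\lceil\omega\delta^{-2}\log n\rceil,\qquad t=\lfloor(m-k^2)/\ell\rfloor-4.
\]
Then $k+\ell=o(n)$, $t\to\infty$, $t\ell\sim m$ and $\delta^2t\to0$. In particular $t\le k$ for large $n$.

Fix disjoint vertex sets $A$ and $H$ of sizes $k$ and $\ell$. Compute $\hat x$ on $A$ by Lemma \ref{L1}, and let the seed choose a uniform $t$-element set $R\subset A$. For a vertex $u$, let $g_u$ be a most frequent value among the votes
\[
Y(u,w)Y(w,r)\hat x_r^{-1},\quad Y(w,u)^{-1}Y(w,r)\hat x_r^{-1}
\qquad(w\in H\setminus\{u\},\ r\in R\setminus\{u\}).
\]
Set $T(u,v)=g_ug_v^{-1}$. This takes at most $k^2+t\ell+4\ell\le m$ nonadaptive probes.

Condition on $X$, on $R$ and on the observations inside $A$. With probability $1-o(1)$, we have $\hat x_r=\zeta X_r$ for all but $o(t)$ vertices $r\in R$. Assume this. It suffices to show that, with probability $1-o(1)$, we have $g_u=(\zeta X_u)^{-1}$ for all $u$.

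Fix $u$, put $g^*=(\zeta X_u)^{-1}$, and fix $g\ne g^*$. Score a vote $+1$ if it equals $g^*$, $-1$ if it equals $g$, and $0$ otherwise. Let $D_w$ be the total score of the votes through $w$. These totals use disjoint sets of observations, none inside $A$, so they are independent.

Each vote is a $\delta^2$-copy of $X_u^{-1}X_r\hat x_r^{-1}$. Its score has second moment $2/q+O(\delta^2)$. Its mean is $\delta^2$ if $\hat x_r=\zeta X_r$, and at least $-\delta^2$ in any case. Two different votes share at most one observation, and the conditional mean of a score given one of its two observations is $O(|\delta|)$. So the product of two different scores has mean $O(\delta^2)$. Therefore
\[
\E D_w=(2-o(1))\delta^2t,\qquad \E D_w^2\le\frac{4t}q+O(\delta^2t^2)=(1+o(1))\frac{4t}q.
\]
Take $\lambda=q\delta^2/2$. Since $|\lambda D_w|\le q\delta^2t\to0$,
\[
\E e^{-\lambda D_w}\le1-\lambda\E D_w+(\tfrac12+o(1))\lambda^2\E D_w^2\le1-(1-o(1))\frac q2\delta^4t.
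\]
Thus $\P(\sum_wD_w\le0)\le n^{-1-\epsilon+o(1)}$. A union bound over $u$ and $g$ completes the proof.
\end{proof}

\section{Impossibility of Nonadaptive Local Synchronization}
Assume the hypotheses of Theorem \ref{T2}, so that $\delta\to0$. The case $\delta=0$ is trivial and we exclude it. We generate observations on all of $K_n$, although the estimator reads only those of $G_n$. The \emph{row} of $u$ is
\[
S_u=\bigl(Y(u,w),Y(w,u)^{-1}\bigr)_{w\ne u}.
\]
It consists of two independent $\delta$-copies of each $X_u^{-1}X_w$.

The probes outside the row carry $O(\delta^2m)$ information about $X$, and using this information through the row costs another factor $\delta^2$, as in distributed correlation estimation \cite{HLPS}. We make this precise by reverse hypercontractivity \cite{Borell,MORSS}, whose use for converse bounds follows \cite{LHV}. A bound on the error at one edge is not enough, because the estimator could try to make its errors coincide. We rule this out by resampling the observations that lie in other rows.

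\begin{lemma}\label{L2}
Fix $\theta\in(0,1)$, let $|\delta|$ be sufficiently small in terms of $q$ and $\theta$, and put $\kappa=(1+2\theta)q\delta^2$. Let $Z$ be uniform on $\fG^N$, and let $S$ consist of two independent $\delta$-copies of each coordinate of $Z$. For every nonempty $\mathcal X\subset\fG^N$ and every set $D$,
\[
\P(S\in D\mid Z\in\mathcal X)\ge\P(S\in D)^{1+1/\theta}\,\P(Z\in\mathcal X)^{\kappa/(1-\kappa)}.
\]
\end{lemma}

\begin{proof}
Write $Kf(S)=\E[f(Z)\mid S]$ and $\|f\|_r=(\E|f|^r)^{1/r}$. We claim that
\begin{equation}\label{rh}
\|Kf\|_{-\theta}\ge\|f\|_{1-\kappa}\qquad\text{for all }f>0.
\end{equation}
First let $N=1$, and normalize $f=1+\varphi$ with $\E\varphi=0$. Bayes' rule gives
\[
K\varphi(y_1,y_2)=\delta(\varphi(y_1)+\varphi(y_2))+O(\delta^2\|\varphi\|_1),
\]
and $S$ has density $1+O(\delta^2)$ with respect to the uniform law on $\fG^2$. Since $\|\varphi\|_\infty\le q\|\varphi\|_1/2$, we obtain $\E(K\varphi)^2\le(1+O(|\delta|))q\delta^2\|\varphi\|_1^2$. Also $\E K\varphi=0$ and $K\varphi=O(|\delta|)$. Taylor's theorem now gives
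\[
\log\|Kf\|_{-\theta}\ge-\frac{1+\theta}2(1+O(|\delta|))\,\E(K\varphi)^2\ge-\frac\kappa2\|\varphi\|_1^2.
\]
Pinsker's inequality for R\'enyi divergence \cite[Theorem 31]{EH} states that a probability density $f$ satisfies $(r-1)^{-1}\log\E f^r\ge r\|f-1\|_1^2/2$ for $0<r<1$. With $r=1-\kappa$, this reads $\log\|f\|_{1-\kappa}\le-\kappa\|\varphi\|_1^2/2$, and \eqref{rh} follows for $N=1$.

For larger $N$, write $K=K_1K_2$, where $K_1$ acts on the first coordinate and $K_2$ on the others. The case $N=1$, the reverse Minkowski inequality and induction give, in turn,
\[
\|K_1K_2f\|_{-\theta}\ge\bigl\|\|K_2f\|_{1-\kappa,Z_1}\bigr\|_{-\theta,S_2}
\ge\bigl\|\|K_2f\|_{-\theta,S_2}\bigr\|_{1-\kappa,Z_1}\ge\|f\|_{1-\kappa}.
\]
By continuity, \eqref{rh} holds for $f=\one_{\mathcal X}$. H\"older's inequality gives $\E[\one_DKf]\ge\P(S\in D)^{1+1/\theta}\|Kf\|_{-\theta}$. Divide by $\P(Z\in\mathcal X)$.
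\end{proof}

Put $\eta=n^{-1+\epsilon/4}$.

\begin{lemma}\label{L3}
Let $u\ne v$. Let $M$ be a list of at most $(1+o(1))m$ observations on prescribed edges not incident to $u$. An edge may occur several times, with independent noise each time. For every $\fG$-valued function $F$, with probability at least $1/2-o(1)$ over $(X,M)$,
\[
\P\bigl(F(S_u,M)\ne X_u^{-1}X_v\mid X,M\bigr)\ge\eta.
\]
The $o(1)$ is uniform in $u$, $v$, $F$ and the prescribed edges.
\end{lemma}

\begin{proof}
Let $Z=(X_u^{-1}X_w)_{w\ne u}$, which is uniform, and put $L=\log n/(q\delta^2)$. For each value $y$ of $M$, choose $\tau(y)\in\fG$ such that $D_y=\{s:F(s,y)=\tau(y)\}$ satisfies $\P(S_u\in D_y)\ge1/q$. Let
\[
\mathcal X_y=\{z:\P(S_u\in D_y\mid Z=z)<\eta\}.
\]
Lemma \ref{L2} with $\theta=\epsilon/16$ gives
\[
\P(Z\in\mathcal X_y)\le(q^{1+1/\theta}\eta)^{(1-\kappa)/\kappa}\le e^{-(1-3\epsilon/8-o(1))L}.
\]
Let $I$ be the logarithm of the density of $M$ given $X$ with respect to the uniform law, evaluated at $M$. It is a sum of independent terms, one per observation, each with mean $(1+o(1))(q-1)\delta^2/2$ and variance $O(\delta^2)$. Thus $\E I\le(1-\epsilon+o(1))L$ and $\Var I=O(L)$. By a change of measure and Chebyshev's inequality,
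\[
\P(Z\in\mathcal X_M)\le\P\bigl(I>(1-\epsilon/2)L\bigr)+e^{(1-\epsilon/2)L}\max_y\P(Z\in\mathcal X_y)=o(1).
\]
Since $X_u$ is independent of $(X_v,M)$, we have $X_u^{-1}X_v\ne\tau(M)$ with probability $1-1/q\ge1/2$. Given $(X,M)$, the law of $S_u$ depends only on $Z$. So the conditional error probability is at least $\eta$ whenever $X_u^{-1}X_v\ne\tau(M)$ and $Z\notin\mathcal X_M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
All estimates below are uniform in the estimator, so we may fix its seed. For each $u$, choose an edge between $u$ and some $v(u)\ne u$. Inverting the output if necessary, we regard its tree as an estimator of $X_u^{-1}X_{v(u)}$. Let $E_u$ be the set of edges it reads, and let $A_u$ be the event that it errs.

\emph{Step 1: a sparse set of rows.} For $W\subset V$ and $u\in W$, let $F_u$ consist of the edges of $E_u$ that meet $W$ but not $u$. Put $\alpha=(\log n)^{-3}$, and include each vertex in $W$ independently with probability $\alpha$. Given $u\in W$, we have $\E|F_u|\le2\alpha m$. So the expected number of $u\in W$ with $|F_u|\le4\alpha m$ is at least $\alpha n/2$. Deleting the other vertices from $W$ only shrinks the sets $F_u$. We may therefore fix $W$ with
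\[
|W|\ge\alpha n/2,\qquad|F_u|\le4\alpha m\quad\text{for all }u\in W.
\]
Let $\mathcal H$ be generated by $X$ and the observations on edges that avoid $W$. For $u\in W$ define
\[
B_u=\{\P(A_u\mid\mathcal H,S_u)\ge1/4\},\qquad b_u=\P(B_u\mid\mathcal H).
\]

\emph{Step 2: the events $B_u$ are not too rare.} Run the estimator for $u$ a total of $r=\lceil16\log n\rceil$ times, resampling the observations on $F_u$ given $X$ each time. Return a most frequent answer, and let $A'_u$ be the event that it is wrong. The runs are independent given $(\mathcal H,S_u)$, and $A_u'$ requires at least half of them to err. Hoeffding's inequality, applied off $B_u$, gives
\[
\P(A'_u\mid\mathcal H)\le b_u+e^{-r/8}\le b_u+n^{-2}.
\]
The new estimator is a function of $S_u$ and a list $M$ of at most $m+4r\alpha m=(1+o(1))m$ other observations, so Lemma \ref{L3} applies. For large $n$, the event in that lemma has probability at least $7/16$. Hence, with probability at least $1/4$, its conditional probability given $\mathcal H$ is at least $1/4$. Since $\P(A_u'\mid\mathcal H,M)=\P(A_u'\mid X,M)$, we then have $\P(A'_u\mid\mathcal H)\ge\eta/4$, and so $b_u\ge\eta/5$.

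Let $W'=\{u\in W:b_u\ge\eta/5\}$ and $k=|W'|$. We have shown that $\E k\ge|W|/4$, so $k\ge|W|/8$ with probability at least $1/7$.

\emph{Step 3: a second moment.} Condition on $\mathcal H$, and suppose that $k\ge|W|/8$. For $u\in W'$ let $\rho_u=\one_{B_u}/b_u$, a function of $S_u$ with mean one and variance at most $5/\eta$. Put $\rho_{uw}=\E[\rho_u\mid Y(u,w),Y(w,u)]$. Each value of this pair of observations has probability at least $1/(2q^2)$, so $\rho_{uw}\le2q^2$. Two rows are independent given the pair that they share. Thus, for distinct $u,w\in W'$,
\[
\Cov(\rho_u,\rho_w)=\E[(\rho_{uw}-1)\rho_{wu}]\le2q^2\,\E|\rho_{uw}-1|.
\]
The pairs within a row are independent. Pinsker's inequality and the superadditivity of relative entropy with respect to a product measure give
\[
\sum_{w\ne u}(\E|\rho_{uw}-1|)^2\le2\log(1/b_u)\le2\log n.
\]
Therefore $\bar\rho=k^{-1}\sum_{u\in W'}\rho_u$ satisfies
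\[
\Var\bar\rho\le\frac5{\eta k}+2q^2\sqrt{\frac{2\log n}k}=o(1).
\]
By the definition of $B_u$, we have $\E[\rho_u\one_{A_u}]\ge1/4$. With $A=\bigcup_uA_u$, it follows that
\[
\P(A)\ge\E[\bar\rho\,\one_A]-\sqrt{\Var\bar\rho}\ge1/4-o(1).
\]
Removing the conditioning, the estimator fails with probability at least $1/28-o(1)$.
\end{proof}

\section{Limits of Adaptive Local Synchronization}
An adaptive estimator can read the row of $u$ first and choose its other probes accordingly, so Lemma \ref{L3} no longer applies. We reduce the problem to detecting a small common bias in a family of spins. The posterior law of the spins is an Ising model, and we show that revealing $O(\gamma^2m)$ spins on average leaves it at high temperature. The extra revelations are in the spirit of the cleanup of parity decision trees \cite{BTW,GTW}, and we choose them by a barrier argument in the spirit of \cite{BSS}. Noisy queries to one spin at a time, for which the posterior remains a product measure, are treated in \cite{GTW}.

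In this section $C$ denotes an absolute constant that may change from line to line. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\one$ for the all-ones vector.

\begin{lemma}\label{L4}
Let $A$ be a symmetric $k\times k$ matrix with zero diagonal and $\|A\|\le1/4$, and let $f\in\mathbb R^k$. For $\sigma\in\{\pm1\}^k$ put $S=\sum_a\sigma_a$ and $h=A\sigma+f$. Let $\langle\cdot\rangle_t$ and $\Var_t$ refer to the law proportional to $\exp(\frac12\sigma^\top A\sigma+f^\top\sigma+tS)$. Then
\[
\Var_tS\ge k\sech^2t+(\sech^4t)\,\one^\top A\one-C\bigl(\langle\|h\|^2\rangle_0+\|A\one\|^2+\|A\|_F^2+t^2k\bigr).
\]
\end{lemma}

\begin{proof}
Given the other spins, $\sigma_a$ has mean $\mu_a=\tanh(h_a+t)$ and variance $v_a=\sech^2(h_a+t)$. Let $\partial_aF$ be half the difference between the values of $F$ at $\sigma_a=1$ and $\sigma_a=-1$. Then $\langle(\sigma_a-\mu_a)F\rangle_t=\langle v_a\partial_aF\rangle_t$. So $\Xi=\sum_a(\sigma_a-\mu_a)$ has mean zero, and
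\[
\langle S\Xi\rangle_t=\sum_a\langle v_a\rangle_t,\qquad
\langle\Xi^2\rangle_t=\sum_a\langle v_a\rangle_t-\sum_{a\ne b}\langle v_a\partial_a\mu_b\rangle_t.
\]
Since $\sech^2$ is $1$-Lipschitz, the mean value theorem gives $|\partial_a\mu_b-A_{ab}v_b|\le2A_{ab}^2$. Hence
\begin{equation}\label{var}
\Var_tS\ge2\langle S\Xi\rangle_t-\langle\Xi^2\rangle_t\ge\langle\one^\top v+v^\top Av\rangle_t-2\|A\|_F^2.
\end{equation}
Write $v=s\one+w$ with $s=\sech^2t$. Then $|w_a|\le|h_a|$. Since $|(\sech^2)'(x)|\le2|x|$, we also have $|w_a|\le t^2+2h_a^2$. Therefore
\begin{equation}\label{vv}
\begin{split}
\one^\top v&\ge ks-t^2k-2\|h\|^2,\\
v^\top Av&\ge s^2\one^\top A\one-\|A\one\|^2-\tfrac54\|h\|^2.
\end{split}
\end{equation}

It remains to bound $\langle\|h\|^2\rangle_t$. By \cite[Theorem 1 and Remark 14]{EKZ}, an Ising model with interaction matrix $0\preceq J\prec I$ and any external field has covariance matrix at most $(1-\|J\|)^{-1}I$. Adding $I/4$ to $A$ does not change our law, so its covariance matrix satisfies $\Sigma_t\preceq2I$. Since $\frac d{dt}\langle\sigma\rangle_t=\Sigma_t\one$, we get $\|\langle h\rangle_t-\langle h\rangle_0\|\le|t|\sqrt k/2$. Thus
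\[
\langle\|h\|^2\rangle_t=\|\langle h\rangle_t\|^2+\tr(A\Sigma_tA)\le2\langle\|h\|^2\rangle_0+t^2k+2\|A\|_F^2.
\]
Combine this with \eqref{var} and \eqref{vv}.
\end{proof}

Now let $\sigma\in\{\pm1\}^N$ be hidden. A \emph{$\gamma$-query} names at most two spins and a channel $K$ with finite output alphabet such that $K(y\mid\tau)\le e^\gamma K(y\mid\tau')$ for all $y$ and all values $\tau,\tau'$ of those spins. The answer is drawn from this channel with fresh randomness. Fix a deterministic strategy that makes $m$ such queries adaptively, and let $\Pi$ be its transcript. Let $P_t$ be the law of $\Pi$ when the spins are independent with mean $\tanh t$. In the next two lemmas, expectations are taken with $t=0$.

For an answer $y$, expand $\log K(y\mid\cdot)$ as a multilinear polynomial in the queried spins. Let $\tau$ be their true value. Each nonconstant coefficient $c$ is a signed average over $\tau'$ of the numbers $\log(K(y\mid\tau')/K(y\mid\tau))$. These lie in $[-\gamma,\gamma]$ and their exponentials have mean one. By Jensen's inequality and Hoeffding's lemma, their means lie in $[-\gamma^2/2,0]$. Hence
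\begin{equation}\label{inc}
|c|\le\gamma,\qquad\bigl|\E[c\mid\sigma,\text{earlier answers}]\bigr|\le\gamma^2.
\end{equation}
Adding the polynomials, we see that the law of $\sigma$ given $\Pi$ is proportional to $\exp(\frac12\sigma^\top J\sigma+f^\top\sigma)$. Here $J$ is symmetric with zero diagonal, and a query to $\{a,b\}$ adds a coefficient satisfying \eqref{inc} to each of $J_{ab}=J_{ba}$, $f_a$ and $f_b$.

\begin{lemma}\label{L5}
If $\gamma\le1/64$, there is a diagonal matrix $\Lambda\succeq0$, determined by $\Pi$, such that $\pm8J\preceq I+\Lambda$ and $\E\tr\Lambda\le C\gamma^2m$.
\end{lemma}

\begin{proof}
For a symmetric matrix $A$ with zero diagonal, let
\[
\Phi(A)=\min\{2\tr\Lambda-\log\det(I+\Lambda-A):\ \Lambda\succeq0\text{ diagonal},\ I+\Lambda-A\succ0\}.
\]
Since $\log x\le x-1$, the objective is at least $\tr\Lambda$. It also tends to infinity as $I+\Lambda-A$ becomes singular. So the minimum is attained, and $\Phi(0)=0$. At a minimizer put $G=(I+\Lambda-A)^{-1}$. Increasing $\Lambda_{aa}$ cannot lower the objective, so $G_{aa}\le2$ for all $a$, and hence $|G_{ab}|\le2$.

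Let $\Delta=z(e_ae_b^\top+e_be_a^\top)$ with $a\ne b$ and $|z|\le1/8$. The nonzero eigenvalues of $G^{1/2}\Delta G^{1/2}$ are $z(G_{ab}\pm\sqrt{G_{aa}G_{bb}})$, which have absolute value at most $4|z|\le1/2$. So the same $\Lambda$ is feasible for $A+\Delta$. As $-\log(1-x)\le x+x^2$ for $|x|\le1/2$,
\[
\Phi(A+\Delta)\le\Phi(A)+2zG_{ab}+32z^2.
\]
Apply this to $8J$ and to $-8J$ after each query. The matrix $G$ is determined by the earlier answers, so \eqref{inc} gives $\E\Phi(\pm8J)\le C\gamma^2m$. Take $\Lambda$ to be the sum of the two final minimizers.
\end{proof}

\begin{lemma}\label{L6}
We have $\KL(P_0\,\|\,P_{\pm\gamma})\le C\gamma^4m$.
\end{lemma}

\begin{proof}
If $\gamma>1/64$, reveal each spin when it is first queried. By the chain rule, the divergence is at most $2m\log\cosh\gamma\le\gamma^2m$, which suffices. So assume $\gamma\le1/64$.

Let $d_a$ count the queries that involve $a$, so that $\sum_ad_a\le2m$. With $\Lambda$ from Lemma \ref{L5}, put
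\[
B=\{a:\Lambda_{aa}>1\text{ or }d_a>\gamma^{-2}\},\qquad U=\{a\notin B:d_a>0\},\qquad A=J_{UU}.
\]
Then $|U|\le2m$ and $\E|B|\le C\gamma^2m$. With $D=(I+\Lambda)/8$, Lemma \ref{L5} gives $|x^\top Jy|^2\le(x^\top Dx)(y^\top Dy)$ for all $x,y$. Since $D_{UU}\preceq I/4$, it follows that
\begin{equation}\label{blocks}
\|A\|\le\tfrac14,\qquad\|J_{UB}\one\|^2\le|B|+\tr\Lambda,\qquad|\one^\top J_{BB}\one|\le|B|+\tr\Lambda.
\end{equation}

Put $h=J\sigma+f$ and $r=J\one$. By \eqref{inc}, each of $h_a$ and $r_a$ is a martingale with second moment at most $4\gamma^2\E d_a$, plus a drift of absolute value at most $2\gamma^2d_a$. For $a\in U$, the square of the drift is at most $4\gamma^2d_a$. The same statements hold for $J_{ab}$, with $d_a$ replaced by the number of queries to $\{a,b\}$. For $a\in B$, apply $|x|\le1+x^2$ to the martingale part of $r_a$. Summing, we obtain
\[
\E\Bigl[\|h_U\|^2+\|r_U\|^2+\|A\|_F^2+\sum_{a\in B}|r_a|\Bigr]\le C\gamma^2m.
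\]
Also $|\E\one^\top J\one|\le2\gamma^2m$ by \eqref{inc}. Now
\[
A\one=r_U-J_{UB}\one,\qquad\one^\top A\one=\one^\top J\one-2\sum_{a\in B}r_a+\one^\top J_{BB}\one.
\]
Together with \eqref{blocks}, these give
\begin{equation}\label{mom}
|\E\one^\top A\one|+\E\bigl[|B|+\|h_U\|^2+\|A\one\|^2+\|A\|_F^2\bigr]\le C\gamma^2m.
\end{equation}

Enlarge the transcript to $\Pi'=(\Pi,\sigma_B)$, and let $S=\sum_{a=1}^N\sigma_a$. The log-likelihood ratio of $\Pi'$, for parameter $t$ against parameter $0$, is
\[
\psi(t)=\log\E[e^{tS}\mid\Pi']-N\log\cosh t.
\]
We have $\psi(0)=0$ and $\E\psi'(0)=\E S=0$. Given $\Pi'$, the spins in $B$ are fixed and those outside $B\cup U$ are independent and uniform. The spins in $U$ form an Ising model with interaction $A$ and local fields $h_U$. In the notation of Lemma \ref{L4},
\[
\psi''(t)=\Var_t\Bigl(\sum_{a\in U}\sigma_a\Bigr)-(|U|+|B|)\sech^2t.
\]
That lemma and \eqref{mom} give $\E\psi''(t)\ge-C\gamma^2m$ for $|t|\le\gamma$. Integrating twice and using the data processing inequality,
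\[
\KL(P_0\,\|\,P_{\pm\gamma})\le-\E\psi(\pm\gamma)\le C\gamma^4m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
We may take the graph to be $K_n$ and fix the seed. Condition on $X_v=x$, fix distinct $g_+,g_-\in\fG$, and consider the two hypotheses $X_u=g_\pm$. Give the estimator all the pairs $s_w=(Y(u,w),Y(w,u))$, $w\ne u$, for free.

Let $w\notin\{u,v\}$. Since $X_u^{-1}X_w$ is uniform, $s_w$ has the same law under both hypotheses. Given these pairs, the labels $X_w$ are independent, with laws
\[
\mu_w^\pm(z)\propto Q'(Y(u,w)\mid g_\pm^{-1}z)\,Q'(Y(w,u)\mid z^{-1}g_\pm).
\]
The two normalizing constants are equal, so $e^{-2\gamma}\le\mu_w^+/\mu_w^-\le e^{2\gamma}$. Consequently
\[
\nu_w^\pm=\frac{\mu_w^++\mu_w^-}2\pm\frac{\mu_w^+-\mu_w^-}{2\tanh\gamma}
\]
are probability distributions, and
\[
\mu_w^\pm=\frac{1\pm\tanh\gamma}2\,\nu_w^++\frac{1\mp\tanh\gamma}2\,\nu_w^-.
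\]
We may therefore generate $X_w$ as $Z_w^{\sigma_w}$, where $Z_w^+\sim\nu_w^+$, $Z_w^-\sim\nu_w^-$ and the spin $\sigma_w$ are independent, and $\sigma_w$ has mean $\pm\tanh\gamma$ under $X_u=g_\pm$. Reveal all the $Z_w^\pm$, whose law does not depend on the hypothesis. Each probe of a new edge is now a $\gamma$-query to the spins.

Let $P^\pm$ be the laws of everything that the estimator sees. Let $P^0$ be obtained from $P^+$ by making the spins unbiased. The pair $s_v$ is independent of the other revealed data and of the spins. By Hoeffding's lemma, its two laws have divergence at most $\gamma^2$. The chain rule and Lemma \ref{L6} give
\[
\KL(P^0\,\|\,P^\pm)\le L:=\gamma^2+C\gamma^4m.
\]
Every event $E$ satisfies $L\ge P^0(E)\log(1/P^\pm(E))-\log2$. Hence $P^0(E)\ge1/2$ implies $P^\pm(E)\ge e^{-2L}/4$. One of the two events $\{T(u,v)\ne g_\pm^{-1}x\}$ has $P^0$-probability at least $1/2$. So the error probabilities under the two hypotheses have average at least $e^{-2L}/8$. Averaging over $x$ and over the pairs $(g_+,g_-)$ proves the theorem.
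\end{proof}

\section{Conclusion/Open Questions}
For a fixed finite group with uniform prior and uniform noise, and for $\log n\ll m\ll n^2/\log n$, nonadaptive $m$-probe estimators on $K_n$ achieve strong recovery down to $|p-p_c|$ of order $(\log n/m)^{1/4}$ and no further. The fourth root in the performance of the triangle estimator is therefore shared by every nonadaptive estimator with its budget. For the group of two elements the exact constant is given by $(1-2p)^4m=\log n$.

Two gaps remain. First, for $q\ge3$ the constants in Theorems \ref{T1} and \ref{T2} differ by a factor of $q-1$. What is the correct constant, and does it depend on more than the order of the group? Second, for adaptive estimators we obtain the condition $\delta^4m=\Omega(\log n)$ only when the failure probability is polynomially small. Is it still necessary when the failure probability merely tends to zero, or can an adaptive estimator make its errors coincide?

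\end{document}
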